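# On the Cyclic Quasimonotonicity of Subdifferentials: A Proof without Mean Value Theorems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A theorem of Daniilidis and Hadjisavvas states that a lower semicontinuous function on a Banach space is quasiconvex exactly when its Clarke-Rockafellar subdifferential is cyclically quasimonotone. A short proof of both implications is given. Cycles are excluded by comparing infima over small balls. Conversely, if the function is not quasiconvex, one application of Ekeland's principle produces both points of a pair that violates quasimonotonicity. No mean value theorem, sum rule or sequence of subgradients is used.

The same tools give the companion results for pseudoconvex functions, assuming a convex domain in one direction and radial continuity in the other.

## 1. Introduction

Throughout, $X$ is a real Banach space, $f:X\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous (lsc) and not identically $+\infty$, and $\partial f$ is its Clarke-Rockafellar subdifferential. Daniilidis and Hadjisavvas [4, Theorem 3.2] proved that quasiconvexity of $f$ is equivalent to cyclic quasimonotonicity of $\partial f$. Cyclically quasimonotone operators also appear in work of Levin [10], and their integration has recently been studied by De Pascale and Pegon [5].

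The harder half of the equivalence is the passage from $\partial f$ to $f$. In [4] it is quoted from Luc [11] and from Aussel, Corvellec and Lassonde [1], who showed that quasimonotonicity of $\partial f$ already forces quasiconvexity. The simplest earlier proof known to us is that of [1], whose scheme is also followed in [3]. It has three stages. First comes an approximate mean value theorem of Zagrodny's type [2, 13], obtained from a variational principle, a sum rule and a passage to the limit. A lemma on three aligned points is deduced from it. Finally, two subgradients are constructed in succession, and the second must be located accurately enough to preserve the inequality found for the first.

We replace these stages by a single minimization, in which both endpoints of a segment are free to move. One penalty keeps the segment near a point where $f$ is large, and another pulls its endpoints together. At an almost minimizing position, $f$ must resist this pull at both ends, which is precisely a failure of quasimonotonicity. Doubling the variables is a familiar device in variational analysis, and the distance to a *fixed* segment is a familiar penalty in proofs of mean value theorems. We have not met the argument with a moving segment elsewhere. For convex functions, Ivanov and Zlateva [7] gave a different approach to the analogous implication, based on barrier functions.

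Section 2 states the only two results we quote: Ekeland's principle, and the fact that the generalized derivative is the support function of the subdifferential. Neither involves generalized convexity, and both already lie behind the mean value theorem for $\partial f$. Section 3 proves the theorem in full generality. Its easier half is the estimate of [4], rearranged so that it concerns two points rather than a whole cycle. Section 4, which is not needed for the main theorem, treats pseudoconvex functions.

## 2. Subgradients and penalized minimization

We write $(x^*,x)$ for the duality pairing, $B_r(x)$ for the open ball and $[x,y]$ for the closed segment. For $x\in\operatorname{dom}f$ and $d\in X$, set

$$f^\uparrow(x,d)=\sup_{\varepsilon>0}\ \limsup_{\substack{u\to_f x\\ t\searrow0}}\ \inf_{d'\in B_\varepsilon(d)}\frac{f(u+td')-f(u)}{t}. \tag{2.1}$$

Here $u\to_f x$ stands for $u\to x$ and $f(u)\to f(x)$, the value $u=x$ being allowed. Then

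$$\partial f(x)=\{x^*\in X^*:(x^*,d)\le f^\uparrow(x,d)\text{ for all }d\in X\},$$

and $\partial f(x)=\emptyset$ outside $\operatorname{dom}f$. We use the following two classical results.

**Theorem 2.1** (Ekeland [6]). *Let $Z$ be a Banach space, $F:Z\to[0,+\infty]$ a lsc function finite at $z_0$, and $\sigma>0$. Then there is $z\in Z$ such that $F(z)\le F(z_0)$ and $z$ minimizes $F+\sigma\|\cdot-z\|$.*

**Theorem 2.2** (Rockafellar [12, Theorem 4]). *If $x\in\operatorname{dom}f$ and $f^\uparrow(x,0)>-\infty$, then $\partial f(x)\ne\emptyset$ and $f^\uparrow(x,d)=\sup\{(x^*,d):x^*\in\partial f(x)\}$ for all $d\in X$.*

We shall minimize a rescaled version of $f$, namely

$$g=e^{k(f-\lambda)},\qquad k>0,\ \lambda\in\mathbb R, \tag{2.2}$$

with $g=+\infty$ outside $\operatorname{dom}f$. This function is lsc and positive, even if $f$ is unbounded below. As $k\to\infty$, it tends to $0$ where $f<\lambda$ and to $+\infty$ where $f>\lambda$. The next lemma is a form of Fermat's rule.

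**Lemma 2.3.** *Let $g$ be as in (2.2), let $h:X\to\mathbb R$ be Lipschitz, and let $x\in\operatorname{dom}f$ minimize $g+h$. Suppose that $d\in X$ and $\alpha>0$ satisfy $h(x+td)\le h(x)-\alpha t$ for all small $t>0$. Then $(x^*,d)>0$ for some $x^*\in\partial f(x)$.*

**Proof:** Taking logarithms in $g(u)\ge g(x)+h(x)-h(u)$, we get, for $u$ near $x$,

$$f(u)-f(x)\ge\psi(u):=\frac1k\log\Big(1+\frac{h(x)-h(u)}{g(x)}\Big).$$

The function $\psi$ is Lipschitz near $x$, say with constant $L$. Hence, for $v\in X$, $\varepsilon>0$ and small $t>0$,

$$\inf_{v'\in B_\varepsilon(v)}\frac{f(x+tv')-f(x)}{t}\ge\frac{\psi(x+tv)}t-L\varepsilon .$$

Keeping $u=x$ in (2.1), we obtain $f^\uparrow(x,v)\ge\limsup_{t\searrow0}\psi(x+tv)/t$. Thus $f^\uparrow(x,0)\ge0$ and $f^\uparrow(x,d)\ge\alpha/(kg(x))>0$, and Theorem 2.2 applies. ■

## 3. Cyclic quasimonotonicity

The function $f$ is *quasiconvex* if $f\le\max\{f(a),f(b)\}$ on every segment $[a,b]$. By a *cycle* of $\partial f$ we mean finitely many points $x_1,\dots,x_n$, with $x_{n+1}=x_1$, together with subgradients $x_i^*\in\partial f(x_i)$.

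**Definition 3.1.** *The operator $\partial f$ is cyclically quasimonotone if it has no cycle with $(x_i^*,x_{i+1}-x_i)>0$ for every $i$. It is quasimonotone if it has no such cycle with $n=2$.*

To exclude these cycles, it suffices to find a quantity that increases strictly at each step. For Fréchet subgradients of a quasiconvex function, and for normals to its sublevel sets, the function itself will do (see [3, Theorem 2.2] and [5, Proposition 2.5]). This fails for $\partial f$: if $f(x)=\min\{x,0\}$ on $\mathbb R$, then $1\in\partial f(0)$ but $f(1)=f(0)$. We use instead

$$m_r(x)=\inf_{B_r(x)}f\in[-\infty,+\infty].$$

**Lemma 3.2.** *Let $f$ be quasiconvex, and let $(x^*,y-x)>0$ for some $x^*\in\partial f(x)$. Then $m_r(x)<m_r(y)$ for all small $r>0$.*

**Proof:** Since $f^\uparrow(x,y-x)>0$, the upper limit in (2.1), with $d=y-x$, is positive for some $\varepsilon>0$. Let $0<r\le\varepsilon/2$. Then $v-u\in B_\varepsilon(y-x)$ whenever $u\in B_r(x)$ and $v\in B_r(y)$. Hence there are $u\in B_r(x)\cap\operatorname{dom}f$, $t\in(0,1)$ and $\eta>0$ such that

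$$f(u)+\eta\le f(u+t(v-u))\le\max\{f(u),f(v)\}\qquad\text{for all }v\in B_r(y).$$

The maximum must be $f(v)$. Therefore $m_r(y)\ge f(u)+\eta>m_r(x)$. ■

We can now prove the main theorem, together with the result of [1, 11] on which its original proof relied.

**Theorem 3.3.** *For a lsc function $f:X\to\mathbb R\cup\{+\infty\}$ on a Banach space, the following are equivalent:*

*(i) $f$ is quasiconvex;*

*(ii) $\partial f$ is cyclically quasimonotone;*

*(iii) $\partial f$ is quasimonotone.*

**Proof:** (i)⇒(ii). By Lemma 3.2, a cycle as in Definition 3.1 would give $m_r(x_1)<\dots<m_r(x_{n+1})=m_r(x_1)$ for small $r$.

(ii)⇒(iii). Take $n=2$.

(iii)⇒(i). Suppose that $f$ is not quasiconvex. By lower semicontinuity, there are $a,b\in X$, $c\in[a,b]$, $\lambda\in\mathbb R$ and $r>0$ such that $f(a),f(b)<\lambda$ and $f>\lambda$ on $B_r(c)$. With $g$ as in (2.2), define

$$F(u,v)=g(u)+g(v)+\frac2k\|u-v\|+\frac1r\operatorname{dist}(c,[u,v]) \tag{3.1}$$

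on $X\times X$, normed by $\|u\|+\|v\|$. The distance in (3.1) is the minimum over $s\in[0,1]$ of the $1$-Lipschitz functions $\|(1-s)u+sv-c\|$, so it is $1$-Lipschitz. Thus $F$ is lsc and nonnegative.

Since $F(a,b)\to0$ as $k\to\infty$, we may fix $k$ with $F(a,b)<1$. Theorem 2.1 gives a pair $(x,y)$ with $F(x,y)<1$ and

$$F(x,y)\le F(u,v)+\frac1k\big(\|u-x\|+\|v-y\|\big)\qquad\text{for all }u,v\in X. \tag{3.2}$$

Let $w$ be a point of $[x,y]$ nearest to $c$. From $F(x,y)<1$ we get $g(x)<1$, $g(y)<1$ and $w\in B_r(c)$, whence $g(w)>1$. So $x\ne y$, and $w$ lies strictly between them.

By (3.2) with $v=y$, the point $x$ minimizes $g+h$, where

$$h(u)=\frac2k\|u-y\|+\frac1k\|u-x\|+\frac1r\operatorname{dist}(c,[u,y]).$$

If $u=x+t(y-x)$ with $t>0$ small, then $w\in[u,y]\subseteq[x,y]$. The last term therefore has the same value at $u$ as at $x$, and

$$h(u)=h(x)-\frac tk\|y-x\|.$$

Lemma 2.3 yields $x^*\in\partial f(x)$ with $(x^*,y-x)>0$. Since $F$ is symmetric, the same argument yields $y^*\in\partial f(y)$ with $(y^*,x-y)>0$. This contradicts (iii). ■

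Following [4], call $\partial f$ *properly quasimonotone* if, whenever $y$ is a convex combination of $x_1,\dots,x_n$, some $i$ satisfies $(x^*,y-x_i)\le0$ for all $x^*\in\partial f(x_i)$. The function $m_r$ selects this index directly, which gives [4, Corollary 4.5].

**Corollary 3.4.** *The lsc function $f$ is quasiconvex exactly when $\partial f$ is properly quasimonotone.*

**Proof:** Let $f$ be quasiconvex. Take $r$ small enough for every pair $(x_i,x_j)$ to which Lemma 3.2 applies, and choose $i$ maximizing $m_r(x_i)$. Then $(x^*,x_j-x_i)\le0$ for all $j$ and all $x^*\in\partial f(x_i)$. This inequality passes to convex combinations of the $x_j$.

Conversely, proper quasimonotonicity at the midpoint of two points gives quasimonotonicity, and Theorem 3.3 applies. ■

## 4. Cyclic pseudomonotonicity

The function $f$ is *pseudoconvex* if $f(x)\le f(y)$ whenever $(x^*,y-x)\ge0$ for some $x^*\in\partial f(x)$. It is *radially continuous* if it is continuous on each segment.

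**Definition 4.1.** *The operator $\partial f$ is cyclically pseudomonotone if it has no cycle in which the numbers $(x_i^*,x_{i+1}-x_i)$ are all nonnegative and at least one is positive. It is pseudomonotone if it has no such cycle with $n=2$.*

We need a localized form of a known optimality test (see Jules and Lassonde [8], and also [9]). It follows from a one-variable version of the preceding minimization.

**Lemma 4.2.** *If $f(p)<f(c)$, there are $u\in X$ and $u^*\in\partial f(u)$ with $\|u-c\|<2\|p-c\|$ and $(u^*,c-u)>0$.*

**Proof:** Put $\rho=\|p-c\|$. In (2.2), take $f(p)<\lambda<f(c)$ and $k$ so large that $g(p)<\rho$ and $g(c)>2\rho$. Apply Theorem 2.1 to $g+\|\cdot-c\|$, starting at $p$, with $\sigma=1/2$. We obtain a point $u$ with $g(u)+\|u-c\|<2\rho$ that minimizes $g+h$, where $h=\|\cdot-c\|+\frac12\|\cdot-u\|$. In particular $u\ne c$. For $t\in[0,1]$ we have $h(u+t(c-u))=h(u)-\frac t2\|c-u\|$, so Lemma 2.3 applies. ■

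The next result is [4, Theorem 3.6], with a necessary hypothesis on the domain added in (i).

**Theorem 4.3.** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be lsc.*

*(i) If $f$ is pseudoconvex and $\operatorname{dom}f$ is convex, then $\partial f$ is cyclically pseudomonotone.*

*(ii) If $f$ is radially continuous and $\partial f$ is pseudomonotone, then $f$ is pseudoconvex.*

**Proof:** (i) We follow the outline of [4, Proposition 2.2]. At a local minimizer $z\in\operatorname{dom}f$, formula (2.1) gives $0\in\partial f(z)$, so $z$ is a global minimizer by pseudoconvexity.

We first show that $f$ is quasiconvex. Otherwise $f>\mu:=\max\{f(a),f(b)\}$ on a ball $B_r(c)$, for some $a,b$ and $c\in[a,b]$. The point $c$ lies in $\operatorname{dom}f$ and is not a global minimizer, so $f(p)<f(c)$ for some $p\in B_{r/2}(c)$. Lemma 4.2 gives $u\in B_r(c)$ and $u^*\in\partial f(u)$ with $(u^*,c-u)>0$. Then $(u^*,a-u)>0$ or $(u^*,b-u)>0$. Hence $f(u)\le\mu$, a contradiction.

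Now let $x^*\in\partial f(x)$ and $(x^*,y-x)>0$. Pseudoconvexity gives $f\ge f(x)$ near $y$. If $f(y)=f(x)$, then $y$ is a local, hence global, minimizer. So $m_r(y)\le m_r(x)$ for all $r$, contrary to Lemma 3.2. Therefore $f(y)>f(x)$.

Along a cycle as in Definition 4.1, $f$ would thus never decrease and would increase at least once, which is impossible.

(ii) A pseudomonotone operator is quasimonotone, so $f$ is quasiconvex by Theorem 3.3. Suppose that $x^*\in\partial f(x)$, $(x^*,y-x)\ge0$ and $f(y)<f(x)$. Lemma 4.2 gives $u$ and $u^*\in\partial f(u)$ with $(u^*,x-u)>0$, and pseudomonotonicity gives $(x^*,x-u)>0$.

The points $y_t=y+t(x-u)$, $t>0$, therefore satisfy $(x^*,y_t-x)>0$. Since $f$ is lsc, $m_r\to f$ pointwise as $r\searrow0$, so Lemma 3.2 yields $f(x)\le f(y_t)$. Letting $t\searrow0$ and using radial continuity, we get $f(x)\le f(y)$, a contradiction. ■

One comment on the hypotheses remains. Convexity of the domain is assumed in [4, Proposition 2.2] but is not repeated in the statement of [4, Theorem 3.6]. It cannot be omitted. Let $f=0$ on $\{0,1\}$ and $f=+\infty$ elsewhere in $\mathbb R$. This function is lsc and pseudoconvex, yet $\partial f(0)=\partial f(1)=\mathbb R$, so $\partial f$ is not even quasimonotone. Theorem 3.3 needs no such hypothesis.
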